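\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array,booktabs,lmodern,microtype}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ph}{\widehat P}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}

\title{A Short Proof of the Near-Minimax Sample Complexity\\ of Multi-Objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that is told the user's preference only after sampling has ended must be ready for every mixture of its objectives. For discounted Markov decision processes with $S$ states, $A$ actions, effective horizon $H$, and $m$ known rewards, Wang proved that reaching accuracy $\varepsilon$ for all mixtures takes
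$\widetilde\Theta(SAH^3\varepsilon^{-2}\min\{S,\log(em)\})$
queries to a generative model. We give a shorter, self-contained proof, with one upper-bound argument and one lower-bound construction in place of two of each. The upper bound keeps Wang's chaining scheme but applies it to rounded value functions. Solutions of the Bellman equation with one state left out are totally ordered, so their roundings can be counted, and the count yields both terms of the minimum. Markov's inequality and a linear self-bounding inequality then finish the argument. The lower bound overwrites one random transition row in a random model. It treats all parameter regimes together and removes a $\log\log A$ loss from the original theorem.
\end{abstract}

\section{Introduction}
When a decision problem has several objectives, the best policy depends on how they are weighted. In multi-objective reinforcement learning (MORL) with linear preferences, the objectives are known rewards $r_1,\ldots,r_m$, and a user with weights $w$ wants a good policy for $\sum_iw_ir_i$. If the weights arrive late, the learner has to serve all of them from the same transition samples.

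Wang~\cite{wang} determined the cost of this task, up to logarithmic factors, for discounted Markov decision processes (MDPs) with a generative model. It exceeds the single-reward cost $SAH^3/\varepsilon^2$ by the factor $\min\{S,\log(em)\}$. The proof combines four theorems: an upper bound for each term of the minimum, a lower bound for many objectives, and a scalar lower bound for the parameters left over. We address the following question.
\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\centering\itshape
Can each side of this characterization be proved by one elementary argument that works for all $S$, $A$, and $m$?
\end{minipage}}
\end{center}
We show that it can. Table~\ref{tab:compare} compares the two proofs.

\textbf{One upper bound, by counting.}
The algorithm and the multiscale strategy are those of~\cite{wang}. At each scale, we round the optimal value to the same resolution as the reward. The Bellman inequalities already tolerate an error of this size, so concentration is needed only for the rounded vectors. For each state, these vectors lie in a small set that does not depend on the samples at that state (Lemma~\ref{lem:count}). There is thus no approximation step between the union bound and the vectors to which it is applied. The set also lies in an $S$-dimensional grid, which gives the saturation at $S$ without a second proof. Finally, we measure fluctuations by mean squared jumps instead of standard deviations. Concentration then follows from Markov's inequality, and the comparison between the true and empirical models becomes linear.

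\textbf{One lower bound, by overwriting a row.}
We attach codewords to actions and use one reward per codeword. A successful learner reveals which codewords occur at each state. We then overwrite the codeword of one random action. The altered model has many equally likely originals, and their correct answers are distinct wrong answers for the altered model. This alone produces the logarithmic factor. We never have to identify every transition row, so no objectives are spent on addressing actions. The construction works down to $S=3$, $A=2$, $m=1$, and it uses only pure preferences.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.41\textwidth}>{\raggedright\arraybackslash}p{0.32\textwidth}@{}}
\toprule
Step & Wang~\cite{wang} & This paper\\
\midrule
Upper bound & Two theorems with separate proofs & One theorem\\
Data dependence & Absorbing MDPs, a boundary grid, a two-reward Lipschitz bound, and transfer from proxies & Counting an ordered family\\
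Concentration & Bernstein and empirical Bernstein & Markov's inequality\\
Model comparison & Variance bound, Cauchy--Schwarz, and Young & Squared-jump bound and a linear inequality\\
\midrule
Lower bound & Two constructions, three regimes & One construction\\
Hard rewards & Subset rewards and an action code & One reward per codeword\\
Decoder & Pairwise tests among codewords & A threshold\\
Factor obtained & $\min\{S,\log(em)\}/(1+\log\log(e^eA))$ & $\min\{S,\log(em)\}$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. The last row is the lower-bound factor valid for every $m$.}
\label{tab:compare}
\end{table}

\subsection{Related work}
\textbf{The original proof.}
To our knowledge, \cite{wang} contains the only earlier proof of the theorem. We take three ideas from it and prove the forms we need. The first is to chain optimal values over covers of the reward hull. The second is to bound the fluctuations of value differences through a one-sided Bellman inequality and then absorb the model error~\cite[Lemmas~4.4--4.5]{wang}. The third is the rare-exit MDP, with its model-independent action weights~\cite[Lemma~6.1]{wang}.

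\textbf{Generative-model upper bounds.}
The total-variance method behind the factor $H^3$ appears in Azar et al.~\cite{azar}. Agarwal et al.~\cite{agarwal} introduced the one-parameter leave-one-state-out family, of which Lemma~\ref{lem:count} is a counting version. For a single reward, Zurek and Chen~\cite{zurek} use monotonicity of a scalar residual in absorbing MDPs to obtain sharp logarithmic factors. Our reward covers come from Maurey's empirical method~\cite{pisier}. Replacing standard deviations by quadratic offsets is familiar from regression~\cite{liang}.

\textbf{Lower bounds for many rewards.}
Jin et al.~\cite{jin} use packings of near-uniform transition rows for reward-free exploration. Episodic lower bounds that are logarithmic in the number of rewards appear in~\cite{zhang,chen}. Our construction also uses paired perturbations of the uniform distribution as in~\cite{paninski}, a known reference action as in~\cite{mannor}, and the averaging of binary divergences described in~\cite{gms}.

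\section{Problem formulation}
\subsection{Model and simultaneous guarantee}
The MDP has $S$ states, $A$ actions, an unknown kernel $P$, and a known discount $\gamma\in[0,1)$. Put $H\triangleq(1-\gamma)^{-1}$. The rewards $r_1,\ldots,r_m\in[0,1]^{SA}$ are known, and $\mathcal R$ is their convex hull. For a kernel $K$ and a reward $r$, let $V_r^\pi(K)\in[0,H]^S$ be the expected discounted return of a policy $\pi$, and let $v_r(K)\triangleq\sup_\pi V_r^\pi(K)$. Policies may use randomness and history.

A query to $(s,a)$ returns an independent sample from $P(\cdot\mid s,a)$. The learner chooses its queries adaptively, possibly at random, and then outputs a policy $\widehat\pi_r$ for each $r\in\mathcal R$. It succeeds if
\begin{equation}\label{eq:target}
 v_r(P)(s)-V_r^{\widehat\pi_r}(P)(s)\le\varepsilon
 \qquad\text{for all }r\in\mathcal R\text{ and all states }s.
\end{equation}

\subsection{Notation and standard facts}
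Write $Kf(s,a)\triangleq\sum_yK(y\mid s,a)f(y)$. For a deterministic stationary policy $\pi$, a subscript $\pi$ selects the rows $(s,\pi(s))$ of a kernel or array. Products and inequalities of vectors are taken entry by entry, and scalars stand for constant vectors. Logarithms are natural unless a base is shown.

We use the following textbook facts~\cite[Chapter~6]{puterman}. Some deterministic stationary policy is optimal at all states. Every deterministic stationary policy has value $V_r^\pi(K)=(I-\gamma K_\pi)^{-1}r_\pi$, and this inverse is nonnegative with row sums $H$. The vector $v=v_r(K)$ satisfies
\begin{equation}\label{eq:bellman}
 v(x)=\max_a\{r(x,a)+\gamma Kv(x,a)\}
\end{equation}
at every state $x$. Both $V_r^\pi(K)$ and $v_r(K)$ are $H$-Lipschitz in $r$ for the supremum norm.

We also use Hoeffding's inequality~\cite{hoeffding}: an average of $k$ independent $[0,1]$-valued variables exceeds its mean by more than $\eta$ with probability at most $e^{-2k\eta^2}$.

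\section{Main result: near-minimax sample complexity}
Let $N^*_\delta$ be the least $N$ such that some learner, making at most $N$ queries, achieves~\eqref{eq:target} with probability at least $1-\delta$ for every kernel and every choice of the $m$ rewards. Define
\[
 \kappa\triangleq\min\{S,\log(em)\},\qquad L\triangleq\log\frac{eSAH^2}{\varepsilon}.
\]

\begin{theorem}[Near-minimax characterization]\label{thm:main}
Let $S\ge3$, $A\ge2$, $m\ge1$, $H\ge2$, $0<\varepsilon\le H/128$, and $0<\delta\le1/4$. With universal constants $c,C>0$,
\[
 c\,\frac{SAH^3}{\varepsilon^2}\Bigl(\kappa+\log\frac1\delta\Bigr)
 \le N^*_\delta\le
 C\,\frac{SAH^3}{\varepsilon^2}\Bigl(\kappa L^3+\log\frac1\delta\Bigr).
\]
The upper bound holds for all $\delta\in(0,1)$ and is achieved with deterministic stationary policies.
\end{theorem}

The case $\delta=1/4$ contains~\cite[Theorem~3.1]{wang}. That theorem assumes $\varepsilon\le H/4096$, and it divides the lower bound by $1+\log\log(e^eA)$ unless $m$ exceeds a constant multiple of $\log(A+1)$. Section~\ref{sec:assemble} shows that its two explicit high-probability bounds are recovered as well.

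\textbf{Algorithm.}
Draw $n$ samples at each state--action pair, and let $\Ph$ be the empirical kernel. Given $r\in\mathcal R$, take a nearest point $q$ of the cover $\mathcal N_J$ defined below, in the supremum norm. Return any deterministic stationary policy that is optimal for $q$ in $\Ph$.

\textbf{Proof structure.}
Section~\ref{sec:upper} counts the rounded value functions, takes a union bound over their differences, and transfers optimal policies between $P$ and $\Ph$. Section~\ref{sec:lower} proves the lower bound. The two sections are independent, and each has its own local notation.

\section{The upper bound}\label{sec:upper}
Let $0<\varepsilon\le H$ and $0<\delta<1$. Define
\begin{gather*}
 J\triangleq\lceil\log_2(8H/\varepsilon)\rceil,\qquad
 \eta_j\triangleq2^{-j},\qquad
 \tau\triangleq H\eta_J\in(\varepsilon/16,\varepsilon/8],\\
 \beta\triangleq\log\frac{4SAH}{\delta},\qquad
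 \Lambda\triangleq\beta+\min\{S\log(4H),\ J^2\log(4SA)\log m\}.
\end{gather*}

\begin{theorem}[Upper bound]\label{thm:upper}
If $n\ge2^{24}H^3\Lambda/\varepsilon^2$, the algorithm achieves~\eqref{eq:target} with probability at least $1-\delta$.
\end{theorem}

\subsection{Counting rounded value functions}
Let $\mathcal N_0\triangleq\{0\}$. For $j\ge1$, let $\mathcal N_j\subseteq\mathcal R$ consist of all averages of
$k_j\triangleq\lceil4^j\log(4SA)/2\rceil$ of the rewards $r_1,\ldots,r_m$, with repetition allowed. Thus $|\mathcal N_j|\le m^{k_j}$.

Every $r=\sum_iw_ir_i\in\mathcal R$ is within $\eta_j$ of $\mathcal N_j$. This is clear for $j=0$. For $j\ge1$, draw the $k_j$ indices independently from $w$. By Hoeffding's inequality, the resulting average misses some entry of $r$ by more than $\eta_j$ with probability at most $2SAe^{-2k_j\eta_j^2}\le1/2$.

Let $\lfloor v\rfloor_j$ denote $v$ with each entry rounded down to a multiple of $\eta_j$, and put
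\[
 M_j\triangleq\min\bigl\{(1+2^jH)^S,\ 2m^{k_j}(1+2^jSH)\bigr\}.
\]

\begin{lemma}[Counting]\label{lem:count}
For each state $s$ and each $j\ge1$, there is a set $\mathcal U_{s,j}$ of at most $M_j$ vectors, determined by the samples at states other than $s$, that contains $\lfloor v_q(K)\rfloor_j$ for all $q\in\mathcal N_j$ and $K\in\{P,\Ph\}$.
\end{lemma}
\begin{proof}
Fix $q$ and $K$, and consider all $v\in[0,H]^S$ that satisfy~\eqref{eq:bellman} with reward $q$ at every $x\ne s$. This family contains $v_q(K)$, and its definition does not involve the samples at $s$.

The family is totally ordered. Indeed, let $v,v'$ be members with $v(s)\le v'(s)$. A positive maximum of $v-v'$ would be attained at some $x\ne s$, where~\eqref{eq:bellman} bounds it by $\gamma$ times itself. Hence $v\le v'$.

Rounding preserves order, so distinct roundings of members have distinct entry sums. These sums are multiples of $\eta_j$ in $[0,SH]$, so there are at most $1+2^jSH$ roundings. Let $\mathcal U_{s,j}$ collect them over the at most $2m^{k_j}$ choices of $(q,K)$. This gives the second bound in $M_j$. The first holds because each entry takes at most $1+2^jH$ values.
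\end{proof}

\subsection{Concentration of the increments}
The cost of the union bound at level $j$, and the total cost of all levels, will be
\[
 \ell_j\triangleq\log\frac{2^{j+2}SAM_j^2}{\delta},\qquad
 \Gamma\triangleq\sum_{j=1}^J\eta_j\sqrt{\ell_j}.
\]
The definition of $M_j$ gives $\ell_j\le6j\beta+2\min\{jS\log(4H),\,4^j\log(4SA)\log m\}$. Since $\sum_{j\ge1}2^{-j}\sqrt j\le\sqrt2$, we get $\Gamma\le\sqrt{12\beta}+2\sqrt{\Lambda-\beta}\le4\sqrt\Lambda$. The hypothesis on $n$ therefore yields
\begin{equation}\label{eq:budget}
 \Gamma\sqrt{H^3/n}\le\varepsilon/1024\le\tau/64.
\end{equation}

Call $d$ a \emph{level-$j$ increment} if $\|d\|_\infty\le6H\eta_j$ and
$d=\lfloor v_q(K)\rfloor_j-\lfloor v_{q'}(K)\rfloor_{j-1}$
for some $q\in\mathcal N_j$, $q'\in\mathcal N_{j-1}$, and $K\in\{P,\Ph\}$. Define the mean squared jump of a vector $f$, and a weight for each level, by
\[
 D_K(f)(s,a)\triangleq\sum_yK(y\mid s,a)\bigl(f(y)-f(s)\bigr)^2,\qquad
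 \lambda_j\triangleq\frac1{20\eta_j}\sqrt{\frac{\ell_j}{nH}}.
\]

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta$, for all $1\le j\le J$, all level-$j$ increments $d$, and both $K'\in\{P,\Ph\}$,
\begin{equation}\label{eq:conc}
 |(\Ph-P)d|\le\lambda_jD_{K'}(d)+\frac{\ell_j}{n\lambda_j}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $j$ and a pair $(s,a)$, evaluate all kernels at this pair, and condition on the samples at states other than $s$. Let $g$ be a fixed vector with $\|g\|_\infty\le1/2$. For $|x|\le1/2$ we have $e^x\le1+x+x^2$ and $e^{x-x^2}\le1+x$. Hence $Pe^g\le e^{Pg+P(g^2)}$ and $Pe^{g-g^2}\le e^{Pg}$. Multiplying over the $n$ independent samples gives
\[
 \E\exp\bigl(n[(\Ph-P)g-K'(g^2)]\bigr)\le1
\]
for $K'=P$ and $K'=\Ph$, respectively. By Markov's inequality, $(\Ph-P)g\le K'(g^2)+\ell_j/n$ fails with probability at most $e^{-\ell_j}$.

Apply this to $g=\pm\lambda_j(d-d(s))$ for each $d\in\mathcal U_{s,j}-\mathcal U_{s,j-1}$ with $\|d\|_\infty\le6H\eta_j$, where $\mathcal U_{s,0}\triangleq\{0\}$. By Lemma~\ref{lem:count}, there are at most $M_j^2$ such $d$, they are fixed by the conditioning, and they include every level-$j$ increment. The bound $\sqrt{\ell_j}\le\Gamma/\eta_J=H\Gamma/\tau$ and~\eqref{eq:budget} give
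$\|g\|_\infty\le12H\eta_j\lambda_j\le\sqrt{H\ell_j/n}\le1/64$,
as required. Dividing by $\lambda_j$ gives~\eqref{eq:conc} at $(s,a)$. Over all levels, pairs, vectors, signs, and kernels, the failure probability is at most $\sum_j4SAM_j^2e^{-\ell_j}\le\delta$.
\end{proof}

\subsection{Policy comparison and completion of the proof}
\begin{lemma}[Transfer]\label{lem:transfer}
Suppose the event of Lemma~\ref{lem:conc} holds, and let $(K,K')$ be $(P,\Ph)$ or $(\Ph,P)$. If $q\in\mathcal N_J$ and a deterministic stationary policy $\pi$ is optimal for $q$ in $K$, then
\[
 v_q(K)\le V_q^\pi(K')+3\tau.
\]
\end{lemma}
\begin{proof}
\textbf{The chain.}
Choose $q_j\in\mathcal N_j$ with $\|q_j-q\|_\infty\le\eta_j$ for $0\le j\le J$, taking $q_J=q$. Put
\[
 u_j\triangleq\lfloor v_{q_j}(K)\rfloor_j,\qquad
 f_j\triangleq u_J-u_j,\qquad
 d_j\triangleq u_j-u_{j-1}=f_{j-1}-f_j\quad(j\ge1).
\]
Then $u_0=0$ and $\|f_j\|_\infty\le H\eta_j+\eta_j\le2H\eta_j$, so $d_j$ is a level-$j$ increment.

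By~\eqref{eq:bellman}, $(I-\gamma K_\pi)v_{q_j}(K)\ge(q_j)_\pi$, and equality holds for $j=J$ because $\pi$ is optimal. Rounding changes the left side by at most $\eta_j$, so
\[
 (I-\gamma K_\pi)u_J\le q_\pi+\eta_J,\qquad
 (I-\gamma K_\pi)u_j\ge q_\pi-2\eta_j.
\]
To pass to the other kernel, let $G\triangleq I-\gamma K'_\pi$ and $\xi\triangleq\gamma\sum_{j=1}^J|(K_\pi-K'_\pi)d_j|$. Since $f_j=\sum_{i>j}d_i$ and $u_J=f_0$,
\begin{equation}\label{eq:drift}
 Gu_J\le q_\pi+\eta_J+\xi,\qquad Gf_j\le3\eta_j+\xi.
\end{equation}
Fix a state $s_0$, and let $\mu$ be row $s_0$ of $G^{-1}$. It is nonnegative, has total mass $H$, and satisfies $\mu Gf=f(s_0)$ for all $f$. Set $E\triangleq\mu\xi$. Applying $\mu$ to the first inequality in~\eqref{eq:drift} gives
\[
 v_q(K)(s_0)\le u_J(s_0)+\tau\le V_q^\pi(K')(s_0)+2\tau+E.
\]
It remains to show that $E\le\tau$.

\textbf{The squared jumps.}
Let $Q(f)\triangleq\gamma\,\mu\,D_{K'}(f)_\pi$. Expanding the square gives
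\[
 \gamma D_{K'}(f)_\pi=2f\cdot Gf-G(f^2)-(1-\gamma)f^2.
\]
As $\mu G(f^2)=f(s_0)^2\ge0$, it follows that $Q(f)\le2\mu(f\cdot Gf)$. Take $f=f_j+2H\eta_j$. Then $0\le f\le4H\eta_j$, and~\eqref{eq:drift} gives $Gf\le5\eta_j+\xi$. Adding a constant does not change $Q$, and $H\eta_j\ge\tau$, so
\[
 Q(f_j)\le8H\eta_j(5H\eta_j+E)\le40(H\eta_j)^2(1+E/\tau)\qquad(0\le j\le J).
\]
Consequently $Q(d_j)\le2Q(f_{j-1})+2Q(f_j)\le400(H\eta_j)^2(1+E/\tau)$.

\textbf{The linear inequality.}
Apply $\gamma\mu$ to~\eqref{eq:conc} for $d_j$ at the rows selected by $\pi$, and sum over $j$. The choice of $\lambda_j$ and~\eqref{eq:budget} give
\[
 E\le\sum_{j=1}^J\Bigl(\lambda_jQ(d_j)+\frac{H\ell_j}{n\lambda_j}\Bigr)
 \le20\,\Gamma\sqrt{\frac{H^3}{n}}\Bigl(2+\frac E\tau\Bigr)
 \le\frac{2\tau+E}{3}.
\]
Hence $E\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:conc}. Given $r\in\mathcal R$, let $q$ and $\widehat\pi$ be the algorithm's choices, and let $\pi^*$ be a deterministic stationary optimal policy for $q$ in $P$. Using Lemma~\ref{lem:transfer} once in each direction,
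\[
 v_q(P)\le V_q^{\pi^*}(\Ph)+3\tau\le v_q(\Ph)+3\tau\le V_q^{\widehat\pi}(P)+6\tau.
\]
Replacing $q$ by $r$ changes each end by at most $H\eta_J=\tau$. The loss of $\widehat\pi$ for $r$ is therefore at most $8\tau\le\varepsilon$.
\end{proof}

\section{The lower bound}\label{sec:lower}
We need two standard tools. The first is Gilbert's greedy code~\cite{gilbert}.

\begin{lemma}\label{lem:code}
If $d\ge1$ and $1\le M\le\lceil e^{d/8}\rceil$, there are $\theta_1,\ldots,\theta_M\in\{-1,1\}^d$ with $\langle\theta_j,\theta_{j'}\rangle\le d/2$ whenever $j\ne j'$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, a uniform sign vector has inner product above $d/2$ with a given sign vector with probability at most $e^{-d/8}$. So any such family with fewer than $e^{d/8}$ members can be extended.
\end{proof}

The second is the change-of-measure inequality of Kaufmann et al.~\cite[Lemma~1]{kaufmann}, with state--action pairs as arms. Here $\kl(p,p')$ is the relative entropy between Bernoulli distributions, which is jointly convex in $(p,p')$.

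\begin{lemma}\label{lem:change}
Let $P$ and $P'$ differ only at $(s,a)$, where their rows have the same support. Suppose a learner makes a bounded number of queries, of which $N_{s,a}$ go to $(s,a)$. Every event $F$ determined by its observations and internal randomness satisfies
\[
 \kl\bigl(\Prob_P(F),\Prob_{P'}(F)\bigr)
 \le\E_P[N_{s,a}]\,\KL\bigl(P(\cdot\mid s,a)\,\|\,P'(\cdot\mid s,a)\bigr).
\]
\end{lemma}

\begin{theorem}[Lower bound]\label{thm:lower}
Under the hypotheses of Theorem~\ref{thm:main}, put $d\triangleq\lfloor S/3\rfloor$ and $M\triangleq\min\{m,\lceil e^{d/8}\rceil\}$. Then
\[
 N^*_\delta\ge2^{-21}\frac{SAH^3}{\varepsilon^2}\log\frac{M}{2\delta}.
\]
This remains true if~\eqref{eq:target} is required only for $r\in\{r_1,\ldots,r_m\}$.
\end{theorem}

\begin{proof}
Fix a learner that makes at most $N$ queries and succeeds with probability at least $1-\delta$ on every instance. Put $k\triangleq S-2d\ge S/3$, $B\triangleq A-1\ge A/2$, and $\alpha\triangleq64\varepsilon/H\le1/2$. Take $\theta_1,\ldots,\theta_M$ from Lemma~\ref{lem:code}, and set $\theta_0\triangleq0$.

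\textbf{Constructing the models.}
There are $k$ decision states $x_1,\ldots,x_k$ and $2d$ absorbing states $(l,\sigma)\in[d]\times\{-1,1\}$. The actions are $0,1,\ldots,B$. A model $\Theta$ gives action $a$ at $x_i$ a label $\Theta(i,a)\in\{0,\ldots,M\}$, with $\Theta(i,0)=0$. An action with label $j$ stays at $x_i$ with probability $\gamma=1-1/H$, and it moves to $(l,\sigma)$ with probability
\[
 \frac{1+\alpha\sigma\theta_j(l)}{2dH}.
\]
These $2d$ probabilities are at least $1/(4dH)$, and a change of label moves each by at most $\alpha/(dH)$. Since $\KL\le\chi^2$, the relative entropy between the rows for any two labels is at most $8\alpha^2/H$.

The rewards are the same in all models. For $j\in[M]$, the reward $r_j$ equals $(1+\sigma\theta_j(l))/2$ at $(l,\sigma)$. At decision states, it equals $3\gamma\alpha/8$ for action $0$ and zero for the other actions. The remaining $m-M$ rewards are zero.

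\textbf{Reading the labels from the policies.}
Fix $i\in[k]$, $j\in[M]$, and any policy started at $x_i$. Let $\rho_t(a)$ be the probability that it plays $a$ at time $t$, given that it is still at $x_i$. All actions stay at $x_i$ with the same probability, so $\rho_t$ is determined by the policy alone. The same is true of the probability vector $z\triangleq(1-\gamma^2)\sum_{t\ge0}\gamma^{2t}\rho_t$.

The policy is still at $x_i$ at time $t$ with probability $\gamma^t$. It then collects the immediate reward and, with probability $1/H$, exits and collects $\gamma H$ times the reward of the state it enters. Its value for $r_j$ is therefore
\[
 \frac1{1-\gamma^2}\sum_az_ag_a,\qquad
 g_a\triangleq r_j(x_i,a)+\frac\gamma2+\frac{\gamma\alpha}{2d}\langle\theta_j,\theta_{\Theta(i,a)}\rangle,
\]
and the optimal value is $\max_ag_a/(1-\gamma^2)$. The quantity $(g_a-\gamma/2)/(\gamma\alpha)$ equals $1/2$ if $a$ has label $j$, equals $3/8$ if $a=0$, and is at most $1/4$ otherwise. Since $\gamma\ge1/2$, a gap of $1/8$ in this quantity is worth
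\[
 \frac{\gamma\alpha}{8(1-\gamma^2)}\ge\frac{H\alpha}{24}>2\varepsilon.
\]
An $\varepsilon$-optimal policy thus has $z_0<1/2$ if label $j$ occurs at $x_i$, and $z_0>1/2$ if it does not.

Let $T(\Theta)$ be the set of $(i,j)\in[k]\times[M]$ such that label $j$ occurs at $x_i$. Let $\widehat T$ be the set of $(i,j)$ for which $\widehat\pi_{r_j}$, started at $x_i$, has $z_0<1/2$. Then $\widehat T$ is a function of the learner's output, and
\begin{equation}\label{eq:decode}
 \Prob_\Theta\bigl(\widehat T=T(\Theta)\bigr)\ge1-\delta\qquad\text{for every model }\Theta.
\end{equation}

\textbf{Overwriting one row.}
Put $h\triangleq\min\{B,M-1\}$. Draw $\Theta$ uniformly from the models in which, at each decision state, exactly $h$ actions have nonzero labels and these labels are distinct. Independently, draw $(i,a)$ uniformly from $[k]\times[B]$. Then draw $j$ uniformly from the $M-h$ nonzero labels absent at $x_i$, and obtain $\Theta'$ by overwriting $\Theta(i,a)$ with $j$. All possible quadruples $(\Theta,i,a,j)$ are equally likely.

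Condition on $(\Theta',i)$. The quadruple is then specified by the new label $j$ and the label it replaced.
\begin{itemize}
\item If $\Theta'$ has $h+1$ nonzero labels at $x_i$, the replaced label was $0$. Here $h<B$, so $h+1=M$, and $j$ can be any of the $M$ nonzero labels.
\item Otherwise $\Theta'$ has $h\ge1$ nonzero labels at $x_i$. Any of them can be $j$, and any of the $M-h\ge1$ absent nonzero labels can be the replaced one. This gives $h(M-h)\ge M/2$ possibilities.
\end{itemize}
The set $T(\Theta)$ arises from $T(\Theta')$ by deleting $(i,j)$ and restoring the replaced label if it is nonzero. Hence $T(\Theta)$ is conditionally uniform on at least $M/2$ distinct sets, none of which is $T(\Theta')$. By~\eqref{eq:decode}, when the learner runs in $\Theta'$, these values of $\widehat T$ have total probability at most $\delta$. Averaging over the quadruple,
\[
 p\triangleq\E\bigl[\Prob_\Theta(\widehat T=T(\Theta))\bigr]\ge\frac34,\qquad
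 p'\triangleq\E\bigl[\Prob_{\Theta'}(\widehat T=T(\Theta))\bigr]\le\frac{2\delta}{M}\le\frac12.
\]

\textbf{Counting queries.}
For each quadruple, apply Lemma~\ref{lem:change} to the event $\{\widehat T=T(\Theta)\}$, and average using the convexity of $\kl$. The pair $(i,a)$ is uniform and independent of $\Theta$, so in $\Theta$ it receives at most $N/(kB)$ queries on average. Thus
\[
 \kl(p,p')\le\frac{8\alpha^2}{H}\cdot\frac{N}{kB}.
\]
Pinsker's inequality gives $\kl(p,p')\ge2(p-p')^2\ge1/8$. Since binary entropy is at most $\log2$,
\[
 \frac34\log\frac{M}{2\delta}\le p\log\frac1{p'}\le\kl(p,p')+\log2\le(1+8\log2)\kl(p,p').
\]
Hence $\log(M/(2\delta))\le9\kl(p,p')\le72\alpha^2N/(kBH)$. Substituting $kB\ge SA/6$ and $\alpha=64\varepsilon/H$ proves the theorem.
\end{proof}

\section{Assembling the minimax rate}\label{sec:assemble}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $L=1+\log(SAH)+\log(H/\varepsilon)$, so $J$ and $\log(4SAH)$ are $O(L)$. Hence $\Lambda=O(\kappa L^3+\log(1/\delta))$, and Theorem~\ref{thm:upper} gives the upper bound with $SA\lceil2^{24}H^3\Lambda/\varepsilon^2\rceil$ queries.

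In Theorem~\ref{thm:lower}, $\log(eM)\ge\min\{\log(em),1+d/8\}\ge\kappa/24$. For $\delta\le1/4$,
\[
 \log\frac M{2\delta}\ge\log M+\frac12\log\frac1\delta\ge\frac14\Bigl(\log(eM)+\log\frac1\delta\Bigr).
\]
This gives the lower bound.
\end{proof}

The high-probability bounds of~\cite[Theorems~4.1 and~5.1]{wang} are, up to constants, $SAH^3/\varepsilon^2$ times
\[
 J^2\Bigl(\log\frac{eSAH^2}{\varepsilon\delta}+\log(4SA)\log(em)\Bigr)
 \qquad\text{and}\qquad
 S\log\frac{eH^2}{\varepsilon}+\log\frac{SA}{\delta}.
\]
For all $\varepsilon\le H$ and $\delta\in(0,1)$, our $\Lambda$ is at most a constant multiple of each expression. Theorem~\ref{thm:upper} therefore recovers both sample bounds.

\section{Discussion}
The upper bound uses the reward class only through the count in Lemma~\ref{lem:count}. For example, one may take $\mathcal N_j=[0,1]^{SA}$ and $M_j=(1+2^jH)^S$ for $j\ge1$. The same proof then shows that planning directly for the requested reward serves every bounded reward, with $\Lambda=\beta+S\log(4H)$.

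The lower bound shows that the factor $\min\{S,\log(em)\}$ is already necessary for the $m$ listed rewards, however many actions there are. Passing from the list to its convex hull thus costs at most a factor $O(L^3)$ in the worst case. We do not determine how much of that factor is necessary.

\end{document}
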